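# Scalar-on-Image Regression with Smooth Edges: The Exact Rate and Minimax Optimality of Total Variation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Total variation (TV) penalties are used in scalar-on-image regression because coefficient images are expected to have edges. Existing theory treats an edge as a source of sparsity, and so gives no reason to prefer TV to wavelet methods. We determine the prediction rate of the isotropic TV estimator for piecewise constant images with $C^\alpha$ edges, in every dimension $d\ge2$, when the predictor has a covariance of Sobolev order $a>d/2$. Upper and lower bounds agree up to constants. Apart from one endpoint, TV is minimax optimal if and only if $1/2+(a+1)/d\le\alpha<a+3/2$. At every image with smoother edges, its optimally tuned excess risk is of exact order $n^{-(4a+2)/(4a+d+1)}$. Wavelet-domain Lasso and principal component regression are polynomially slower at each such image, even under a design that is diagonal in the wavelet basis. The upper bounds and minimax optimality extend to generalized linear models with scalar covariates and a data-driven tuning parameter.

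**Keywords:** Calibration; Edge estimation; Excess risk; Functional regression; Minimax rate; Total variation

## 1 Introduction

Our goal is to determine how much a total variation penalty gains from the edges of a coefficient image. We work in the model of Wang and Zhu (2017). A response $Y$, given an image $X$ and covariates $Z$, follows an exponential family with linear predictor

$$\theta_0^TZ+\langle X,\beta_0\rangle. \tag{1}$$

Wang and Zhu proposed the TV penalty because $\beta_0$ should describe anatomical regions with sharp boundaries. In most of their simulations it predicted better than principal component and wavelet methods, and its error decreased as the predictor became more spatially correlated. Their theory does not explain these findings. The error bound contains a multiple of the noise level, so it does not tend to zero, and the required sample size grows with the correlation. Moreover, the proof follows Needell and Ward (2013) in reducing TV to sparsity of Haar coefficients, which discards any advantage over wavelets.

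We show that the advantage is real and find its size. Near an image with smooth edges, isotropic TV acts as a quadratic roughness penalty on the position of the edge. The effective number of parameters is therefore that of a smooth function on the edge, which is polynomially smaller than the number of wavelets needed to represent it. We make three contributions. First, we obtain the exact rate of the TV estimator, with lower bounds valid for all tuning parameters simultaneously. Second, we identify the range of edge smoothness in which this convex program is minimax over the nonconvex class of images with smooth edges. Third, we prove a polynomial separation from wavelet and principal component methods at individual images.

Minimax prediction for smooth slope functions was studied by Cai and Yuan (2012). For inverse problems, del Álamo and Munk (2020) obtained nearly minimax rates over a whole ball of bounded variation, and Rastogi et al. (2026) studied $\ell^1$ penalties under random sampling. Adaptive bounds for TV denoising are based on gradient sparsity or rectangular pieces (Hütter and Rigollet 2016; Chatterjee and Goswami 2021; Zhang 2026). Deterministic stability of edges under TV regularization was established by Chambolle et al. (2017), Iglesias et al. (2018) and De Castro et al. (2024). Optimal statistical rates for smooth edges have been reached in other models by searching over sets (Mammen and Tsybakov 1995) or, up to small losses, by curvelets (Candès and Donoho 2002). To our knowledge, neither the rates below nor the minimax optimality of the ordinary TV estimator at curved edges was known for (1).

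Our proofs use a Bregman distance, as in Burger and Osher (2004), written as the calibrated tilt excess of geometric analysis (see Fischer et al. 2020). The main new step is Lemma 6.1, which bounds the local Gaussian width of a TV ball at an image with smooth edges.

Section 2 treats the linear model and Section 3 the generalized model. Section 4 gives an example, and Section 5 states the limits of the results. Proofs are in the Appendix.

## 2 Linear scalar-on-image regression model

Let $\Omega=(0,1)^d$ with $d\ge2$. We observe $n$ independent copies of $(X,Y)$, where $X$ is a random continuous function on $\bar\Omega$ and

$$Y=\langle X,\beta_0\rangle+\varepsilon,\qquad \langle X,\beta\rangle=\int_\Omega X\beta. \tag{2}$$

The excess risk of $\beta$ is $\|\beta-\beta_0\|_{X,2}^2$, where $\|h\|_{X,2}^2=\mathbb E\langle X,h\rangle^2$.

### 2.1 Images with smooth edges

For $\alpha>1$, let $\mathcal C(\alpha,L)$ consist of the images

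$$\beta_0=c_0+\sum_{j=1}^Jc_j1\{\varphi_j>0\},\qquad J\le L,\quad |c_0|\le L,\quad 0\le c_j\le L\ \ (j\ge1),$$

with $\|\varphi_j\|_{C^\alpha(\mathbb R^d)}\le L$. We require that the tubes $T_j=\{|\varphi_j|\le3\}$ be disjoint subsets of $\Omega$ and that $|\nabla\varphi_j|\ge1$ on $T_j$.

Thus the edges are separated closed $C^\alpha$ hypersurfaces. Regions may be nested or nonconvex, and negative jumps are obtained by changing the sign of $\varphi_j$. We take $L$ larger than a constant depending on $\alpha$ and $d$, so that the class is nontrivial.

### 2.2 Estimation

Let $\|\beta\|_{TV}=|D\beta|(\Omega)$ be the isotropic total variation. The estimator is any solution of

$$\hat\beta_\lambda\in\arg\min_{\beta\in BV(\Omega)}\ \frac1{2n}\sum_{i=1}^n(Y_i-\langle X_i,\beta\rangle)^2+\lambda\|\beta\|_{TV}. \tag{3}$$

It uses no information about the number, position or shape of the regions.

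### 2.3 The error bound

Write $\|h\|_{-a}$ for the $H^{-a}(\mathbb R^d)$ norm of $h$ extended by zero. We make two assumptions.

**A1** For some $a>d/2$ and all $h\in L^1(\Omega)$,
$$L^{-1}\|h\|_{-a}\le\|h\|_{X,2},\qquad \|\langle X,h\rangle\|_{\psi_2}\le L\|h\|_{-a},$$
where $\|\cdot\|_{\psi_2}$ is the sub-Gaussian norm.

**A2** For some $\sigma\ge0$ and all real $t$, $\mathbb E(e^{t\varepsilon}\mid X)\le e^{\sigma^2t^2/2}$.

Assumption A1 holds for every Gaussian Matérn field, with Matérn smoothness $a-d/2$. It also holds for the wavelet expansion assumed by Wang and Zhu if the Haar basis is replaced by a smooth one, with variances of order $l^{-2q}$ in the natural ordering. Then $a=qd$, and $a>d/2$ is their condition $q>1/2$.

Define

$$\alpha_-=\frac12+\frac{a+1}d,\qquad \alpha_+=a+\frac32,\qquad \bar\alpha=\min(\alpha,\alpha_+),$$

$$s=\bar\alpha+a-\frac12,\qquad \nu=\max\Big\{d-1,\ \frac{d(\alpha_+-\bar\alpha)}{a+1}\Big\}.$$

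We have $1<\alpha_-<\alpha_+$, and $\nu=d-1$ exactly when $\alpha\ge\alpha_-$. The two rates of interest are

$$r_n=n^{-s/(2s+\nu)},\qquad r_n^*=n^{-(\alpha+a-1/2)/(2\alpha+2a+d-2)}. \tag{4}$$

They coincide exactly when $\alpha_-\le\alpha\le\alpha_+$.

**Theorem 2.1.** *Assume A1–A2 and $\beta_0\in\mathcal C(\alpha,L)$ with $\alpha\ne\alpha_+$. There are $c,C>0$, depending only on $(a,\alpha,d,L)$, such that the following holds. If*

$$k\ge C,\qquad k^\nu+\sigma^2k^{2s+\nu}\le cn,\qquad \lambda=k^{-(2a+1)},$$

*then, with probability at least $1-2\exp(-ck^\nu)$, problem (3) has a solution and every solution satisfies*

$$\|\hat\beta_\lambda-\beta_0\|_{X,2}\le Ck^{-s}.$$

*For fixed $\sigma$, a choice $k\asymp n^{1/(2s+\nu)}$ gives error $O(r_n)$.*

The next theorem finds the minimax rate and shows that Theorem 2.1 is sharp in all three regimes.

**Theorem 2.2.** *Assume A1, and let $\varepsilon\sim N(0,\sigma^2)$ be independent of $X$, with $\sigma>0$ fixed.*

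*(a) For every $\alpha>1$, the minimax rate over $\mathcal C(\alpha,L)$ is $r_n^*$. Precisely, for large $n$ every estimator satisfies*
$$\sup_{\beta_0}\mathbb P(\|\hat\beta-\beta_0\|_{X,2}\ge cr_n^*)\ge1/2,$$
*and some estimator has error at most $Cr_n^*$ with probability tending to one, uniformly over the class.*

*(b) Suppose also that $X$ is centered Gaussian. If $\alpha>\alpha_+$, then for every nonconstant $\beta_0\in\mathcal C(\alpha,L)$ there is $c>0$ with*

$$\mathbb P\Big(\inf_{\lambda>0}\|\hat\beta_\lambda-\beta_0\|_{X,2}\ge cr_n\Big)\to1. \tag{5}$$

*If $\alpha<\alpha_-$, then (5) holds along a sequence of images $\beta_0=\beta_{0,n}\in\mathcal C(\alpha,L)$.*

*Consequently, for Gaussian $X$ and $\alpha\ne\alpha_+$, the TV estimator can be tuned to attain the minimax rate if and only if $\alpha_-\le\alpha<\alpha_+$.*

The same fit also identifies the active region at the optimal rate.

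**Corollary 2.1.** *In the setting of Theorem 2.2(a), let $\alpha_-\le\alpha\le2$ and $\beta_0=1_E\in\mathcal C(\alpha,L)$ with $\bar E\subset\Omega$. Take $k\asymp n^{1/(2s+\nu)}$ and $\lambda$ as in Theorem 2.1. Let $\rho$ be a smooth radial probability density supported in the unit ball with $\rho(0)>0$, and put $\rho_k=k^d\rho(k\,\cdot)$. Then $\hat E=\{\hat\beta_\lambda*\rho_k>1/2\}$ satisfies*

$$|\hat E\,\triangle\,E|\le Cn^{-\alpha/(2\alpha+2a+d-2)}$$

*with probability tending to one. This rate is minimax.*

**Remark 2.1.** For $\alpha\ge\alpha_-$, the sample size needed in the absence of noise is $n\gtrsim k^{d-1}$, and this exponent does not grow with the correlation. When $\sigma=0$, Theorem 2.1 gives excess risk $O(n^{-2s/(d-1)})$. The best $n$-term wavelet approximation of a nonconstant $\beta_0$ has excess risk at least of order $n^{-(2a+1)/(d-1)}$; see Section 6.4. Since $2s>2a+1$, TV with $n$ random measurements beats an oracle that keeps the best $n$ wavelet coefficients.

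### 2.4 Comparison with wavelet and principal component methods

Let $\{\psi\}$ be a sufficiently smooth orthonormal wavelet basis of $L^2(\Omega)$ (Cohen et al. 1993), and let $K=K(\psi)$ denote the dyadic frequency of $\psi$. The design

$$X=\sum_\psi K^{-a}G_\psi\psi,\qquad G_\psi\ \text{independent }N(0,1), \tag{6}$$

satisfies A1. An estimator is *equivariant* under an orthogonal map $U$ if replacing every $X_i$ by $UX_i$ replaces $\hat\beta$ by $U\hat\beta$.

Wavelet-domain Lasso and elastic net, with any fixed weights, are equivariant under sign changes of wavelet coordinates. Ridge regression, partial least squares and principal component regression are equivariant under all orthogonal maps. Cross-validation preserves these properties.

**Theorem 2.3.** *Assume (6) and independent $N(0,\sigma^2)$ errors with $\sigma>0$. Fix any nonconstant $\beta_0\in\mathcal C(\alpha,L)$. Every estimator equivariant under sign changes of wavelet coordinates satisfies*
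$$\mathbb E\|\hat\beta-\beta_0\|_{X,2}^2\ge cn^{-(2a+1)/(2a+d)}.$$
*If it is equivariant under all orthogonal maps within each wavelet level, then*
$$\mathbb E\|\hat\beta-\beta_0\|_{X,2}^2\ge cn^{-(2a+1)/(2a+d+1)}.$$

Both bounds are polynomially larger than $r_n^2$ whenever $\alpha\ge\alpha_-$.

## 3 Generalized scalar-on-image regression models

Now let $Z\in\mathbb R^p$, with $p$ fixed. Given $(X,Z)$, the response has density $\exp\{(y\eta_0-b(\eta_0))/\phi\}$ with respect to a base measure. Here $\eta_0$ is the predictor (1) and $\phi>0$ is fixed.

### 3.1 Estimation

With $\eta_i=\theta^TZ_i+\langle X_i,\beta\rangle$, we minimize

$$\frac1n\sum_{i=1}^n\{b(\eta_i)-Y_i\eta_i\}+\lambda\|\beta\|_{TV}. \tag{7}$$

To choose $\lambda$, we solve (7) on half of the sample for $\lambda=2^{-j}$, $1\le j\le\log_2n$, omitting values for which no minimizer exists. We keep the fit with the largest likelihood on the other half.

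### 3.2 The error bound

**B1** Assumption A1 holds with $\theta^TZ+\langle X,h\rangle$ in place of $\langle X,h\rangle$ and $(|\theta|^2+\|h\|_{-a}^2)^{1/2}$ in place of $\|h\|_{-a}$. Also $|\theta_0|\le L$.

**B2** The function $b''$ is continuous, positive and bounded on $\mathbb R$.

Logistic regression satisfies B2. We require neither a bounded linear predictor nor a uniform lower bound on $b''$.

**Theorem 3.1.** *Assume B1–B2 and $\beta_0\in\mathcal C(\alpha,L)$ with $\alpha\ne\alpha_+$. Constants may also depend on $p$, $b$ and $\phi$.*

*(a) Theorem 2.1 holds for (7), with $\sigma^2=\phi\sup b''$ and error $|\hat\theta-\theta_0|+\|\hat\beta-\beta_0\|_{X,2}$.*

*(b) With the data-driven $\lambda$, this error is at most $Cr_n$ with probability tending to one, uniformly over the class.*

*(c) The minimax rate is $r_n^*$.*

Thus one procedure, which knows neither $a$ nor $\alpha$, is minimax for all $\alpha_-\le\alpha<\alpha_+$.

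## 4 An example

For a Gaussian field with covariance $\exp(-|x-x'|)$, we have $a=(d+1)/2$. The table lists the exponent $e$ in the excess risk $n^{-e}$ for this value of $a$. The first two columns are the limits from Theorem 2.3 under design (6). The last two hold under both designs.

| | Principal components | Wavelet Lasso | TV, $C^2$ edges (minimax) | TV, $C^\infty$ edges (exact) |
|---|---|---|---|---|
| $d=2$ | $\le2/3$ | $\le4/5$ | $6/7$ | $8/9$ |
| $d=3$ | $\le5/8$ | $\le5/7$ | $7/9$ | $5/6$ |

TV is minimax for $7/4\le\alpha<3$ in the plane and for $3/2\le\alpha<7/2$ in three dimensions. An oval, one of the shapes used by Wang and Zhu, belongs to the last column.

## 5 Conclusion

Under spatially correlated predictors, the ordinary isotropic TV estimator adapts to the smoothness of edges and is minimax over an explicit range. Below that range, the small penalty needed to preserve a rough edge admits too much noise inside the regions. Above it, the shrinkage bias of TV prevents further improvement.

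We have not settled the endpoint $\alpha=\alpha_+$, where Theorem 2.1 with smaller $\alpha$ gives the minimax rate up to $n^\epsilon$. The results concern the continuum penalty and piecewise constant images with separated edges. They do not cover corners, pixel discretizations of TV, or a covariance diagonal in the Haar basis itself. The proof uses the curvature of the Euclidean norm, so it does not transfer to anisotropic TV.

## 6 Appendix

Put $m=d-1$. The symbols $\lesssim$ and $\asymp$ hide constants depending only on the fixed parameters.

We use the wavelets of Section 2.4, with as much smoothness and as many vanishing moments as needed. A wavelet of frequency $K$ is supported in a box $Q_\psi$ with sides of order $1/K$, and satisfies $|\psi|+|\nabla\psi|/K\lesssim K^{d/2}$. The boxes at each frequency have bounded overlap. The wavelet characterization of $H^a(\Omega)$, duality and Poincaré's inequality give

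$$\|h\|_{-a}^2\asymp\sum_\psi K^{-2a}\langle h,\psi\rangle^2,\qquad |\langle h,\psi\rangle|\lesssim K^{d/2-1}|Dh|(Q_\psi). \tag{8}$$

The second bound excludes the boundedly many coarse scaling functions.

The Gaussian width $\mathcal W(H)$ of a subset of a Hilbert space is the expected supremum of the isonormal process over $H$. Unless stated otherwise, the space is $H^{-a}$. By the Sudakov–Fernique inequality, a linear map increases widths by at most its norm.

Define

$$\Delta(h)=\|\beta_0+h\|_{TV}-\|\beta_0\|_{TV},\qquad H(r,V)=\{h\in BV(\Omega):\|h\|_{-a}\le r,\ \Delta(h)\le V\},$$

$$\gamma=\frac d{2a+2},\qquad V_0(r)=r^{(2\bar\alpha-2)/s},\qquad N(r,V)=\Big(\frac V{r^2}\Big)^{m/(2a+1)}+\Big(\frac Vr\Big)^{2\gamma}.$$

We call the two terms of $N$ the *edge term* and the *bulk term*. Since $m/(2a+1)<\gamma<1$, for $r,\delta\in(0,1)$ we have

$$V_0(r)\ge r,\qquad N(r,V_0(r))\asymp r^{-\nu/s},\qquad N(\delta r,V)\le\delta^{-2\gamma}N(r,V). \tag{9}$$

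The ratio of the bulk term to the edge term increases with $V$, and exceeds one for $V\ge1$.

### 6.1 Proof of Theorems 2.1 and 3.1(a,b)

Lemma 6.1 below shows that, for small $r$ and $V=V_0(r)$,

$$\inf_{\|h\|_{-a}\le r}\Delta(h)\ge-C_1V,\qquad \mathcal W(H(r,V))\lesssim r\sqrt{r^{-\nu/s}}. \tag{10}$$

We treat both models together. In the linear model, $b(\eta)=\eta^2/2$ and $Z$ is absent. Under B2, the errors $\varepsilon_i=Y_i-b'(\eta_{0i})$ satisfy A2 with $\sigma^2=\phi\sup b''$.

Write $\xi=(\theta-\theta_0,h)$ with $h=\beta-\beta_0$, and put $\|\xi\|^2=|\theta-\theta_0|^2+\|h\|_{-a}^2$ and $W_i(\xi)=\eta_i-\eta_{0i}$. The objective minus its value at the truth is the convex function

$$F(\xi)=Q_n(\xi)-M_n(\xi)+\lambda\Delta(h),$$

where

$$M_n=\frac1n\sum_i\varepsilon_iW_i,\qquad Q_n=\frac1n\sum_i\{b(\eta_{0i}+W_i)-b(\eta_{0i})-b'(\eta_{0i})W_i\}\ge0.$$

Suppose a set $H\ni0$ has radius at most $r\le1$ and width $O(r\sqrt N)$, where $1\le N\le cn$. We claim that, with probability at least $1-2e^{-N}$,

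$$\sup_H|M_n|\lesssim\sigma r\sqrt{N/n},\qquad Q_n(\xi)\ge c_1r^2\quad\text{for all }\xi\in H\text{ with }\|\xi\|=r. \tag{11}$$

We use Talagrand's comparison theorem (Vershynin 2018, Section 8.6). It states that if a process vanishes at $0$ and its increments have $\psi_2$ norm at most $\|\xi-\xi'\|$, then its absolute supremum over $H$ has $L^q$ norm $O(\mathcal W(H)+r\sqrt q)$.

For the first claim, condition on the design and symmetrize. The symmetrized errors may be replaced by $C\sigma G_i$, with independent standard normal $G_i$, without decreasing moments of the supremum (Ledoux and Talagrand 1991, Lemma 4.6). Given $(|G_i|)$, the process $\sum_iG_iW_i$ has sub-Gaussian increments with constant $C(\sum G_i^2)^{1/2}$. The comparison theorem with $q=N$ and Markov's inequality prove the claim.

For the second claim we use the small-ball argument of Mendelson (2015). For any fixed $M$, the $i$th summand of $Q_n$ is at least a constant times

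$$q_i(\xi)=1\{|\eta_{0i}|\le M\}\min(W_i^2,r^2).$$

When $\|\xi\|=r$, the Paley–Zygmund inequality gives $\mathbb P(|W_i|\ge cr)\ge c$. Hence $\mathbb Eq_i\gtrsim r^2$ for a large enough fixed $M$. The function $q_i$ is $2r$-Lipschitz in $W_i$ and lies in $[0,r^2]$. Symmetrization, contraction, the comparison theorem and bounded differences bound the uniform deviation of its empirical mean by $Cr^2\sqrt{N/n}$, with probability at least $1-e^{-N}$. This proves (11).

Put $\kappa=c_1/(2C_1)$, and define $r$ by

$$\lambda=\kappa r^2/V_0(r)=\kappa r^{(2a+1)/s}.$$

Then $r\asymp k^{-s}$. Apply (11) to $H=\{\|\xi\|\le r,\ \Delta(h)\le V_0(r)\}$ with $N=r^{-\nu/s}\asymp k^\nu$. The coordinates $\theta$ add only $r\sqrt p$ to the width.

The condition on $k$ makes $\sup_H|M_n|<\min(\kappa,c_1/2)r^2$. If $\xi\in H$ and $\|\xi\|=r$, then

$$F(\xi)\ge c_1r^2-C_1\kappa r^2-|M_n(\xi)|>0.$$

If $\xi\in H$ and $\Delta(h)=V_0(r)$, then $F(\xi)\ge\kappa r^2-|M_n(\xi)|>0$.

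Every segment from $0$ to a point outside $H$ contains a point of one of these two types. By convexity, $\{F\le0\}\subset H$. This set is bounded in $\mathbb R^p\times BV$, so compactness in $L^1$ and lower semicontinuity give a minimizer. Theorems 2.1 and 3.1(a) follow.

Next consider $M$ deterministic candidates $\xi_j$, with $\log(Mn)\le cn$. Apply (11) to each set $\{0,\xi_j/\max(1,\|\xi_j\|)\}$ with $N=\log(Mn)$. By convexity and a union bound, with probability $1-O(1/n)$,

$$Q_n(\xi_j)\gtrsim\min(\|\xi_j\|^2,\|\xi_j\|),\qquad |M_n(\xi_j)|\lesssim\|\xi_j\|\sqrt{N/n}\qquad\text{for all }j.$$

Bernstein's inequality and the bound on $b''$ also give $Q_n(\xi_j)\lesssim\|\xi_j\|^2$. The candidate $\tilde\xi$ with the largest likelihood therefore satisfies

$$\|\tilde\xi\|^2\lesssim\min_j\|\xi_j\|^2+\log(Mn)/n, \tag{12}$$

provided the right side is small. Since $2s+\nu>2a+1$, the grid in Section 3.1 contains a value of $\lambda$ giving error $O(r_n)$. Conditioning on the first half of the sample and using (12) proves Theorem 3.1(b). ∎

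**Lemma 6.1.** *Let $\beta_0\in\mathcal C(\alpha,L)$ with $\alpha\ne\alpha_+$. For all sufficiently small $r$ and all $V\ge V_0(r)$,*

$$\inf_{\|h\|_{-a}\le r}\Delta(h)\ge-CV_0(r),\qquad \mathcal W(H(r,V))\le Cr\sqrt{N(r,V)}.$$

**Proof.** Assume $V\le1$; larger $V$ is covered in Step 4. Define $\tau$ and $k$ by

$$\tau=\sqrt V,\qquad r=\tau k^{-a-1/2}.$$

Then $k$ is large, $k^m$ is the edge term, and $V\ge V_0(r)$ is equivalent to $\tau\ge k^{1-\bar\alpha}$. Throughout, $\beta=\beta_0+h$ and $\|h\|_{-a}\le r$.

*Step 1: a calibration.* Convolve each $\varphi_j$ at scale $1/k$ with a smooth compactly supported kernel of high order. Let $\varphi$ equal the result on $T_j$. On that tube,

$$|\varphi-\varphi_j|\lesssim k^{-\alpha},\qquad |\nabla\varphi-\nabla\varphi_j|\lesssim k^{1-\alpha},\qquad \|\varphi\|_{C^M}\lesssim k^{(M-\alpha)_+}.$$

Put $\ell=\min(|\varphi|,2)$ on the tubes and $\ell=2$ elsewhere. This function is Lipschitz, and $|\Omega\cap\{\ell\le w\}|\lesssim w$.

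Choose $\zeta\in C_c^\infty(-1,1)$ with $0\le\zeta(t)\le(1-t^2)_+$ and $\zeta(t)=1-t^2$ near zero. On the tubes set

$$\mathbf n=\nabla\varphi/|\nabla\varphi|,\qquad z=\zeta(\varphi)\mathbf n,$$

and extend $z$ by zero. The chain rule and interpolation give $\|z\|_{C^{\alpha-1}}\lesssim1$ and $\|z\|_{C^M}\lesssim k^{M+1-\alpha}$ for integers $M\ge\alpha$.

Write $D\beta=\mathbf p|D\beta|$ with $|\mathbf p|=1$, and define the excess

$$\mathcal E(\beta)=\int(1-z\cdot\mathbf p)\,d|D\beta|.$$

On the tubes, $1-z\cdot\mathbf p=1-\zeta+\zeta|\mathbf p-\mathbf n|^2/2$. Consequently

$$\int_{\cup T_j}|\mathbf p-\mathbf n|^2\,d|D\beta|\le4\mathcal E(\beta),\qquad \int\ell^2\,d|D\beta|\le4\mathcal E(\beta). \tag{13}$$

The approximation bounds for $\varphi$ give $\mathcal E(\beta_0)\lesssim k^{2-2\alpha}\le V$. Integration by parts gives

$$\Delta(h)=\mathcal E(\beta)-\mathcal E(\beta_0)-\langle\operatorname{div}z,h\rangle. \tag{14}$$

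*Step 2: variation away from the edges.* We show that

$$|Dh|(\{\ell\ge w\})\lesssim\mathcal E(\beta)+rw^{-a-1/2},\qquad 1/k\le w\le2. \tag{15}$$

Mollify $\mathbf n1\{\ell<3/2\}$ at a small fixed scale. This gives a field $e\in C_c^\infty(\Omega)$ with bounded derivatives, $|e|\le1$, and $e\cdot\mathbf n\ge1/2$ on $\{\ell\le1\}$.

If $\ell\le1$ and $|\mathbf p-\mathbf n|\le1/4$, then $e\cdot\mathbf p\ge1/4$. In all other cases $1-z\cdot\mathbf p\ge1/64$. Thus

$$1\le4e\cdot\mathbf p+320(1-z\cdot\mathbf p).$$

Take a cutoff $0\le\chi_w\le1$, equal to one on $\{\ell\ge w\}$ and zero on $\{\ell\le w/2\}$, whose derivatives of order $j$ are $O(w^{-j})$. The true edges lie in $\{\ell\lesssim k^{-\alpha}\}$, so $D\beta=Dh$ on its support. Integrating the last display against $\chi_w|D\beta|$ gives

$$|Dh|(\{\ell\ge w\})\le4|\langle h,\operatorname{div}(\chi_we)\rangle|+320\,\mathcal E(\beta).$$

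The field $(1-\chi_w)e$ is supported on a set of volume $O(w)$, so $\|\chi_we\|_{H^{a+1}}\lesssim w^{-a-1/2}$. This proves (15).

*Step 3: the linear term in (14).* Fix a frequency $K$ and put $w=1/\min(K,k)$. There are $O(wK^d)$ boxes $Q_\psi$ meeting $\{\ell<w\}$. Apply Cauchy–Schwarz to these, and apply (8) and (15) to the others. Alternatively, apply Cauchy–Schwarz to all boxes. Since $Kw\ge1$, we obtain

$$K^{-d/2}\sum_{K(\psi)=K}|\langle h,\psi\rangle|\lesssim\min\{rK^a,\ rK^a\sqrt w+\mathcal E(\beta)/K\}.$$

The field $z$ vanishes near $\partial\Omega$. Its smoothness and the vanishing moments give, for a fixed $M$ as large as needed,

$$|\langle\operatorname{div}z,\psi\rangle|=|\langle z,\nabla\psi\rangle|\lesssim K^{2-\alpha-d/2}\min\{1,(k/K)^M\}.$$

Sum over frequencies, using the first bound in the minimum for $K\le K_0$ and the second for $K>K_0$. As $\alpha\ne\alpha_+$, the sums are geometric:

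$$|\langle\operatorname{div}z,h\rangle|\le C(K_0)r+CK_0^{1-\alpha}\mathcal E(\beta)+Crk^{\alpha_+-\bar\alpha}.$$

Here $r\le rk^{\alpha_+-\bar\alpha}=\tau k^{1-\bar\alpha}\le V$. Choosing a large constant $K_0$ and using (14), we get

$$\Delta(h)\ge\mathcal E(\beta)/2-CV.$$

With $V=V_0(r)$ this is the first assertion. It also shows that $\mathcal E(\beta)\lesssim V$ for $h\in H(r,V)$, which we now assume.

*Step 4: the width away from the edges.* Fix $\vartheta\in(\gamma,1)$. Hölder's inequality with exponent $2/(1-\vartheta)$ gives

$$\mathcal W\{v\in\mathbb R^N:\|v\|_2\le r,\ \|v\|_1\le S\}\lesssim r\sqrt N\min\Big\{1,\Big(\frac S{r\sqrt N}\Big)^{\vartheta}\Big\}. \tag{16}$$

We divide the coordinates $K^{-a}\langle h,\psi\rangle$ into three classes, according to $\ell_\psi=\inf_{Q_\psi}\ell$, and add their widths.

The first class contains the coarse scaling functions and the wavelets with $K\le k$ and $\ell_\psi<1/K$. It has $O(k^m)$ members and contributes $O(rk^{m/2})$.

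The second class contains the wavelets with $\ell_\psi\ge1/\min(K,k)$. Group them by $K$ and by $w\le\ell_\psi<2w$, where $w=2^j/k\le2$ and $j\ge0$. A group has $O(wK^d)$ members. By (8) and (15), its $\ell_1$ norm is at most $CK^{d/2-a-1}S_w$, where $S_w=V+rw^{-a-1/2}$. Summing (16) over $K$ gives at most a constant times

$$r\sqrt w\Big(\frac{S_w}{r\sqrt w}\Big)^\gamma\lesssim r\{w^{(1-\gamma)/2}(V/r)^\gamma+w^{-m/2}\}.$$

Both terms sum geometrically in $w$. This class therefore contributes $O(r(V/r)^\gamma+rk^{m/2})$.

If $V>1$, then $\|h\|_{TV}\lesssim V$. The same calculation, applied to all wavelets with $w=1$ and $S_w=V$, proves the width bound in that case.

*Step 5: the width near the edges.* The remaining wavelets have $K>k$ and are supported in $\{\ell\le C/k\}$. Their coefficients are unchanged if $h$ is multiplied by $\chi(k\varphi)$, for a suitable fixed cutoff $\chi$. Define

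$$\|f\|_{-a,k}^2=\int(k^2+|\xi|^2)^{-a}|\hat f(\xi)|^2\,d\xi.$$

A combination $\sum v_\psi K^{-a}\psi$ of these wavelets has $H^a$ norm $O(\|v\|_2)$ and $L^2$ norm at most $k^{-a}\|v\|_2$. By duality, it suffices to bound the width of the functions $h\chi(k\varphi)$ in the norm $\|\cdot\|_{-a,k}$.

Cover $\{\varphi=0\}$ by boundedly many charts of fixed size. In each, the coordinates $(y,t)$ range over a box, $y$ consists of $m$ of the original coordinates, and $t=\varphi(x)$. Let $\pi$ be a member of a smooth partition of unity, and let $f(y,t)$ represent $\pi h\chi(k\varphi)$ in its chart.

After dilation by $k$, the cutoffs, the chart maps and their inverses have bounded derivatives of every positive order. Multiplication by the cutoffs and the changes of variables are therefore bounded for $\|\cdot\|_{-a,k}$, uniformly in $k$. This follows from the chain rule at nonnegative integer orders, then interpolation and duality. So we may compute widths in the charts, and $\|f\|_{-a,k}\lesssim r$.

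We next show that $\|h\|_1\lesssim\tau$. Since $\|\beta\|_{TV}\lesssim1$, (13) and Cauchy–Schwarz, applied to both $\beta$ and $\beta_0$, give $\int\ell\,d|Dh|\lesssim\tau$. At a fixed distance from the edges, Poincaré's inequality on small boxes, with smoothly weighted means, bounds the $L^1$ norm of $h$ by $C(\tau+r)\lesssim\tau$. Near the edges, integrate over $y$ the one-dimensional inequality

$$\int_0^{c/2}|h|\,dt\le\int_{c/2}^c|h|\,dt+\int_{(0,c)}t\,d|D_th|$$

and its reflection in $t$. This proves the claim.

The coordinate fields $\partial_{y_i}$ are bounded and orthogonal to $\mathbf n$. By (13), the variations of $\beta$ and $\beta_0$ along them are $O(\tau)$. The factor $\chi(kt)$ does not depend on $y$, and the derivative of $\pi$ contributes $O(\|h\|_1)$. Hence $|D_yf|(\mathbb R^d)\lesssim\tau$.

Finally, $\operatorname{ess\,sup}_t\int|h|\,dy\lesssim\|h\|_1+\|h\|_{TV}\lesssim1$ in each chart, so $|D_tf|(\mathbb R^d)\lesssim1$. Lemma 6.2 now bounds the contribution of the third class by $Crk^{m/2}$. ∎

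**Lemma 6.2.** *Let $k^{-a-1/2}\le\tau\le1$ and $r=\tau k^{-a-1/2}$. Consider the functions $f$ supported in $\{|y|\le C,\ |t|\le C/k\}$ with*

$$\|f\|_{-a,k}\le Cr,\qquad |D_yf|(\mathbb R^d)\le C\tau,\qquad |D_tf|(\mathbb R^d)\le C.$$

*Their Gaussian width in $\|\cdot\|_{-a,k}$ is $O(rk^{m/2})$.*

**Proof.** Use tensor products of wavelets in $y$, at frequencies $K_1=1,2,4,\dots$, and wavelets in $t$, at frequencies $K_2=k,2k,4k,\dots$. In each factor the first level consists of scaling functions.

The dual squared norm has Fourier weight comparable to $(1+|\xi_y|)^{2a}+(k+|\xi_t|)^{2a}$. Applying the wavelet characterization in each variable and then duality, we see that $\|f\|_{-a,k}$ is equivalent to the $\ell_2$ norm of the coefficients weighted by $\max(K_1,K_2)^{-a}$.

Put $x=K_1/k$ and $u=K_2/k\ge1$. The block $(K_1,K_2)$ has $O(k^mx^mu)$ members meeting the support. For $K_1\ge2$, integration by parts in $y$ bounds its weighted $\ell_1$ norm by

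$$C\max(K_1,K_2)^{-a}K_1^{m/2-1}K_2^{1/2}\tau=\frac{Cr(k^mx^mu)^{1/2}}{x\max(x,u)^a}.$$

By (16), these blocks contribute at most

$$Crk^{m/2}\sum_{x,u}(x^mu)^{1/2}\min\{1,[x\max(x,u)^a]^{-\vartheta}\}.$$

Fix $u$ and split the sum over $x$ at $u^{-a}$ and $u$. On each part the summand is a power of $x$, and both tails are geometric. The sum over $x$ is therefore at most

$$C(1+\log u)\{u^{(1-am)/2}+u^{d/2-(a+1)\vartheta}\}.$$

Both exponents are negative, because $am>1$ and $\vartheta>\gamma$. The sum over dyadic $u$ converges.

For $K_1=1$, a block has $O(u)$ members. When $u\ge2$, integration by parts in $t$ bounds its weighted $\ell_1$ norm by $CK_2^{-a-1/2}=C(r/\tau)u^{-a-1/2}$. These blocks contribute at most

$$Cr\sum_uu^{1/2}\min\{1,(\tau u^{a+1})^{-\vartheta}\}\lesssim r\tau^{-1/(2a+2)}\le rk^{1/2}.\qquad∎$$

### 6.2 Proof of Theorems 2.2 and 3.1(c)

Fix a smooth reference image $\beta_*=1\{\varphi_*>0\}$, supported inside $\Omega$, that satisfies the conditions of Section 2.1 with strict slack. Choose it so that $\varphi_*$ is a negative multiple of $t$ in a small box with Cartesian coordinates $(y,t)$. Displacing this flat piece of edge by a function of small $C^\alpha$ norm, supported inside the piece, keeps the image in $\mathcal C(\alpha,L)$.

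*Minimax lower bound.* Take $k=n^{1/(2\alpha+2a+d-2)}$ and $A=ck^{-\alpha}$. Apply Lemma 6.3 below to $\beta_*$. The Varshamov–Gilbert bound gives $\exp(c'k^m)$ images with pairwise distances of order $Ak^{1/2-a}=cr_n^*$.

Since $b''$ is bounded, their Kullback–Leibler divergences are at most $CnA^2k^{1-2a}=Cc^2k^m$. For small $c$, Fano's inequality (Tsybakov 2009, Chapter 2) proves the lower bound in both models.

*Minimax upper bound.* Keep this $k$ and put $A=k^{-\alpha}$. An edge consists of boundedly many $C^\alpha$ graphs. A $C^\alpha$ ball in $m$ variables has sup-norm entropy $O(A^{-m/\alpha})$ at radius $A$ (van der Vaart and Wellner 1996, Theorem 2.7.1). Thus the regions fall into $\exp(Ck^m)$ families, in each of which they differ from a representative only within distance $CA$ of its edge.

Consider the difference of the indicators of a region and its representative. At frequency $K\le1/A$ it has $O(K^m)$ possibly nonzero coefficients, at positions fixed by the representative. Their weighted $\ell_2$ norm is $O(AK^{1/2-a})$. The frequencies above $1/A$ contribute $O(A^{a+1/2})$ in total. Hence discarding all $K>k$ costs $O(r_n^*)$.

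Cover each remaining level to accuracy $r_n^*K/k$. The total entropy is at most

$$C\sum_{K\le k}K^m\log(2k/K)\lesssim k^m.$$

Discretizing the $c_j$ and $\theta$ adds $O(\log n)$. We obtain an $O(r_n^*)$-net with logarithmic cardinality $O(k^m)$. Since $k^m/n=(r_n^*)^2$, inequality (12) completes Theorems 2.2(a) and 3.1(c).

*Lower bound for TV.* As in Chatterjee (2014), we compare the noise that can be fitted at two radii. Put $r=\delta r_n$ for a small constant $\delta$. Implicit constants below do not depend on $\delta$, and $n$ is large.

*Step 1: a nearby image with less variation.* We construct a deterministic $\bar\beta$ such that

$$\|\bar\beta-\beta_0\|_{-a}\lesssim r,\qquad \|\beta\|_{TV}-\|\bar\beta\|_{TV}\gtrsim V_0(r)\quad\text{whenever }\|\beta-\beta_0\|_{-a}\le\delta r. \tag{17}$$

If $\alpha>\alpha_+$, then $V_0(r)=r$. Lemma 6.1 gives $\|\beta\|_{TV}\ge\|\beta_0\|_{TV}-C\delta r$, so $\bar\beta=(1-r)\beta_0$ works.

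If $\alpha<\alpha_-$, put $k=r^{-1/s}$ and $A=ck^{-\alpha}$. Fix a nonzero smooth $v\ge0$ supported in the flat piece. Let $\beta_0$ be $\beta_*$ with this piece replaced by $t=Av(y)\sin(ky_1)$. Let $\bar\beta$ be the average, over $\omega\in[0,2\pi]$, of the images with edge $t=Av(y)\sin\omega$. By convexity,

$$\|\bar\beta\|_{TV}\le\|\beta_*\|_{TV}+CA^2.$$

Let $q_u(x)$ be $1\{u<\sin x\}$ minus its mean over a period. For $f\in H^a$,

$$\langle\beta_0-\bar\beta,f\rangle=A\int_{-1}^1\int v(y)f(y,Auv(y))q_u(ky_1)\,dy\,du.$$

The trace theorem bounds the $H^{a-1/2}$ norm of $v(y)f(y,Auv(y))$ by $C\|f\|_{H^a}$. Pairing with $q_u(ky_1)$ gains a factor $k^{1/2-a}$, by integration by parts and interpolation. This proves the first part of (17).

For the second part, we may assume $\|\beta\|_{TV}\le2\|\beta_*\|_{TV}$. With a cutoff $\chi$ equal to one near zero, put

$$f=\partial_{y_1}\{k^{-1}v(y)\cos(ky_1)\}\chi(kt).$$

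Then $\|f\|_{H^a}\lesssim k^{a-1/2}$ and $|\langle\beta_0,f\rangle|\gtrsim A$. For small $\delta$ it follows that $|\langle\beta,f\rangle|\gtrsim A$. Integrating by parts, $D_{y_1}\beta$ has mass at least of order $Ak$ in the flat box.

Let $z_*$ and $\mathcal E_*$ be the calibration and excess built from $\varphi_*$ without smoothing. By (13) and Cauchy–Schwarz, $\mathcal E_*(\beta)\gtrsim A^2k^2\asymp V_0(r)$. Also $\mathcal E_*(\beta_*)=0$, and $\operatorname{div}z_*=O(|t|)$ in the box. Identity (14) now yields

$$\|\beta\|_{TV}-\|\beta_*\|_{TV}\ge cV_0(r)-C\delta r-CA^2.$$

Since $r\le V_0(r)$ and $A^2=o(V_0(r))$, this proves (17).

*Step 2: the possible values of the variation.* Choose a wavelet level with between $4n$ and $Cn$ members. The matrix $(K^a\langle X_i,\psi\rangle)$ has independent Gaussian rows with covariance comparable to the identity. With probability tending to one, its smallest singular value is at least $c\sqrt n$, and $\sum\varepsilon_i^2\asymp n$.

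On this event, some $h=\sum v_\psi K^a\psi$ with $\|v\|_2\lesssim1$ satisfies $\langle X_i,h\rangle=\varepsilon_i$ for all $i$. Its variation is $O(K^{a+1})$. Comparing with the interpolant $\beta_0+h$ gives

$$\|\hat\beta_\lambda\|_{TV}\lesssim n^{1/(2\gamma)}\qquad\text{for all }\lambda>0.$$

Suppose now that $\hat h=\hat\beta_\lambda-\beta_0$ satisfies $\|\hat h\|_{-a}\le\delta r$ for some $\lambda$. Let $V$ be the power of two with

$$V\le\|\hat\beta_\lambda\|_{TV}-\|\bar\beta\|_{TV}<2V.$$

Then $V_0(r)\lesssim V\lesssim n^{1/(2\gamma)}$. Put $N=N(r,V)$ and $R=r\sqrt{N/n}$. By (9), $N\gtrsim nr_n^2$, so $r^2\lesssim\delta R$. Moreover, $N\lesssim(\max(V,1)/r)^{2\gamma}$ gives $R\lesssim r^{1-\gamma}\to0$.

There are $O(\log n)$ possible values of $V$. Each random estimate below fails with probability at most $Ce^{-c\min(N,n)}$, and $N$ is at least a positive power of $n$. The estimates therefore hold for all these $V$ simultaneously, with probability tending to one.

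Given the errors, $M_n(h)$ is a Gaussian process with variance comparable to $\|h\|_{-a}^2/n$. By (17), $\|\bar\beta\|_{TV}\le\|\beta_0\|_{TV}$, so $\hat h\in H(\delta r,CV)$. Lemma 6.1, Gaussian concentration and (9) give

$$Q_n(\hat h)-M_n(\hat h)\ge-C\delta^{1-\gamma}R. \tag{18}$$

*Step 3: a better competitor.* We claim that there are deterministic functions $v_0,u_1,\dots,u_{N'}$, with $N'\asymp N$, such that

$$\|v_0\|_{-a}\lesssim r,\qquad \Big\|\sum_ix_iu_i\Big\|_{-a}\asymp\frac{r\|x\|_2}{\sqrt N},$$

$$\Big\|\bar\beta+v_0+\sum_i\omega_iu_i\Big\|_{TV}\le\|\bar\beta\|_{TV}+V\qquad\text{for all }\omega\in\{\pm1\}^{N'}.$$

If the bulk term is the larger one, take $v_0=0$ and $u_i=crN^{-1/2}K^a\psi_i$ at a frequency $K\asymp(V/r)^{1/(a+1)}$. When $\alpha<\alpha_-$, this is the case for every $V\gtrsim V_0(r)$.

Otherwise $\alpha>\alpha_+$ and $V\le1$. Apply Lemma 6.3 to $\bar\beta=(1-r)\beta_0$, with $k=(V/r^2)^{1/(2a+1)}$ and $A=c\sqrt V/k$. The increase in variation is $O(c^2V+cr)$, which is at most $V$ for small $c$. This proves the claim.

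Choose $\omega_i=\operatorname{sign}M_n(u_i)$ and put $\tilde h=\bar\beta-\beta_0+v_0+\sum\omega_iu_i$. Given the errors, $\sum|M_n(u_i)|$ is a Gaussian supremum with mean of order $R$ and maximal standard deviation $O(r/\sqrt n)$. The variable $M_n(\bar\beta-\beta_0+v_0)$ also has standard deviation $O(r/\sqrt n)$. Concentration gives $M_n(\tilde h)\gtrsim R$.

The operator norm bound for a Gaussian matrix, on the span of these $N'+1$ functions, gives

$$Q_n(\tilde h)\lesssim r^2(1+N/n)=r^2+R^2\lesssim\delta R.$$

For small $\delta$, comparison with (18) shows that $\beta_0+\tilde h$ has a strictly smaller residual sum of squares than $\hat\beta_\lambda$. Its total variation is no larger. This contradicts (3) and proves (5). ∎

**Lemma 6.3.** *Suppose that, in a fixed box, $\beta$ is piecewise constant with a jump of order one across a graph $x_d=g(y)$, where $g\in C^{\alpha'}$ and $\alpha'>\alpha_+$. For large $k$ and $0<A\le1/k$, there are $N\asymp k^m$ disjointly supported translates $B_i$ of $B(k\,\cdot)$, with $B$ a fixed smooth function, that have the following properties.*

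*The images with edge $g+A\sum\omega_iB_i$, for $\omega\in\{\pm1\}^N$, can be written as $\beta_\omega=\beta+u_0+\sum_{i\ge1}\omega_iu_i$, where*

$$\Big\|\sum_{i\ge1}x_iu_i\Big\|_{-a}\asymp Ak^{1/2-a}N^{-1/2}\|x\|_2. \tag{19}$$

*There is also $v_0$, with $\|v_0\|_{-a}\lesssim Ak^{1/2-a}$, such that for all $\omega$,*

$$\Big\|\beta+v_0+\sum_{i\ge1}\omega_iu_i\Big\|_{TV}\le\|\beta\|_{TV}+C(A^2k^2+Ak^{1/2-a}).$$

**Proof.** The shear $t=x_d-g(y)$ preserves volume. It is bounded on $H^a$, and hence on $H^{-a}$, together with its inverse. We work in these coordinates and normalize the jump to be that of $1\{t<0\}$.

Let $S_j$ be translation by $j$ in $y_1$. Fix an integer $M>a$ and a nonzero smooth $B_0\ge0$ supported in $(0,1)^m$. Put

$$B=\prod_{j=0}^{M-1}(I-S_{2^j})B_0.$$

This is a sum of disjoint translates of $B_0$ with Thue–Morse signs. The decomposition of $\beta_\omega$ holds with

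$$u_i=\tfrac12\operatorname{sign}(B_i)1\{|t|<A|B_i|\},\qquad u_0=\tfrac12\operatorname{sign}(t)\sum_i1\{|t|<A|B_i|\}.$$

For each $t$, the function $\sum x_iu_i(\cdot,t)$ is $\prod_j(I-S_{2^j/k})$ applied to a function of $L^2$ norm $O(k^{-m/2}\|x\|_2)$. The Fourier multiplier of this operator is $O(\min(1,|\xi|/k)^M)$. So the $H^{1/2-a}(\mathbb R^m)$ norm of the slice is $O(k^{1/2-a-m/2}\|x\|_2)$. The trace theorem and integration over $|t|\lesssim A$ give the upper bound in (19).

For the lower bound, test against $\sum x_iB_i(y)\chi(kt)$, with $\chi=1$ on $[-\|B\|_\infty,\|B\|_\infty]$. The pairing is of order $Ak^{-m}\|x\|_2^2$, and the test function has $H^a$ norm $O(k^{a-d/2}\|x\|_2)$.

Next, expand the area of the displaced graph. The second-order remainder is $O(A^2k^2)$. The first variation pairs $A\sum\omega_iB_i$ with the mean curvature, which lies in $C^{a-1/2}$. Since $B$ annihilates polynomials of degree below $M$, this pairing is $O(Ak^{1/2-a})$. Hence

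$$\|\beta_\omega\|_{TV}\le\|\beta\|_{TV}+C(A^2k^2+Ak^{1/2-a}).$$

Finally, put $v_0=u_0-u_0*\rho_k$, where $\rho_k$ is an even, smooth, compactly supported kernel of high order at scale $1/k$. As $u_0$ is odd in $t$, it equals $\partial_tU$ with $\|U\|_1\lesssim A^2$. Thus $\|u_0*\rho_k\|_{TV}\lesssim A^2k^2$, which gives the variation bound.

For $f\in H^a$ and $F=f-f*\rho_k$, we have

$$\sup_t\|F(\cdot,t)\|_2^2\le2\|F\|_2\|\partial_tF\|_2\lesssim k^{1-2a}\|f\|_{H^a}^2.$$

Therefore $|\langle v_0,f\rangle|=|\langle u_0,F\rangle|\lesssim Ak^{1/2-a}\|f\|_{H^a}$. ∎

### 6.3 Proof of Corollary 2.1

Put $F=(\hat\beta_\lambda-\beta_0)*\rho_k$. On the event of Theorem 2.1,

$$\|\nabla^jF\|_2\lesssim k^{j+a-s}=k^{j+1/2-\alpha}.$$

The Sobolev inequality on a grid of cubes $Q$ of side $1/k$ gives $\sum_Q\sup_Q|F|^2\lesssim k^{d+1-2\alpha}$.

At scale $1/k$, the edge is within $O(k^{-\alpha})$ of its tangent plane. Comparing $E$ with a half-space shows that every $x\in\hat E\triangle E$ satisfies

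$$\min\{k\operatorname{dist}(x,\partial E),1\}\lesssim|F(x)|+k^{1-\alpha}.$$

Each of the $O(k^m)$ cubes within $1/k$ of the edge thus contributes volume $O(k^{-d}(\sup_Q|F|+k^{1-\alpha}))$. By Cauchy–Schwarz, their total is $O(k^{-\alpha})$. Elsewhere, misclassification requires $|F|\ge1/2$, which occurs on a set of volume $O(k^{1-2\alpha})=O(k^{-\alpha})$.

The regions used for the minimax lower bound in Section 6.2 have pairwise symmetric differences of order $k^{-\alpha}$. The same application of Fano's inequality proves optimality. ∎

### 6.4 Proof of Theorem 2.3

We use a symmetry argument, as Ng (2004) did for rotation-invariant learners. Put $v_\psi=K^{-a}\langle\beta_0,\psi\rangle$, and define $\hat v_\psi$ likewise. Under (6), the loss is $\sum(\hat v_\psi-v_\psi)^2$.

We have $v_\psi^2\lesssim K^{-2a-d}$, and only $O(K^m)$ coefficients at frequency $K$ are nonzero. The unweighted energy at that frequency is therefore $O(1/K)$.

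The projection of $\beta_0$ onto frequencies below $K$ has Lipschitz constant $O(K)$. Since $\beta_0$ has a jump, its squared $L^2$ distance from this projection is at least $c/K$. For a large constant $C$, these two facts imply

$$\sum_{K\le K(\psi)\le CK}v_\psi^2\gtrsim K^{-2a-1}. \tag{20}$$

Every map $U$ in the theorem preserves the law of $X$. By equivariance, the law of $\hat\beta$ under $U\beta_0$ is the law of $U\hat\beta$ under $\beta_0$. In particular, changing the sign of $v_\psi$ does not change the risk in that coordinate.

The Kullback–Leibler divergence between these two models is $2nv_\psi^2/\sigma^2$. The two-point bound gives

$$\mathbb E(\hat v_\psi-v_\psi)^2\gtrsim v_\psi^2\qquad\text{whenever }nv_\psi^2\lesssim1.$$

Taking $K\asymp n^{1/(2a+d)}$ in (20) proves the first assertion.

For the second, rotate each level in (20) so that its coefficients have equal absolute values. The risk is unchanged, and now $v_\psi^2\lesssim K^{-2a-d-1}$. Take $K\asymp n^{1/(2a+d+1)}$ and repeat the argument.

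Finally, take $K^m$ to be a large multiple of $n$. Any $n$ terms of the original sum (20) then account for at most half of it. This proves the approximation bound stated in Remark 2.1. ∎
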